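\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\omd}{\mathrm{OMD}}
\newcommand{\zerola}{\mathrm{0LA}}
\newcommand{\onela}{\mathrm{1LA}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}

\title{A Triple Logarithm for Drifting Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bera et al.\ obtain both drifting regret bounds and competitive ratios for $n$ experts by {\em shifting} the entropy regularizer. Each guarantee is governed by one constant, which for the best shift is $\ln n+\ln\ln n+O(1)$. We show that the optimal value of both constants is
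\[
\ln n+\ln\ln\ln n\pm O(1).
\]
Thus the minimax regret over $T$ rounds against drift $L$ is $\sqrt{(L+1)T(\ln n+\ln\ln\ln n\pm O(1))/2}$ whenever $L\ge\ln n$ and $T\ge L\ln^2n$. With $1$-lookahead, the constant is the best movement ratio of an algorithm whose service cost is $1$-competitive. Both lower bounds hold for all algorithms and come from one last-passage estimate. Both upper bounds come from one regularizer whose shift moves with the current point. We also show that, for movement, no separable regularizer improves on the fixed shift by more than an additive constant.
\end{abstract}

\section{Introduction}

In the experts problem, a decision maker repeatedly chooses a distribution over $n$ actions and then learns their costs, which lie in $[0,1]$. This is the $0$-lookahead ($\zerola$) model. A {\em drifting} adversary may change its own distribution over time, by at most $L$ in total variation overall. A special case is tracking a sequence of experts with $L$ switches~\cite{HW}. Regret bounds for $T$ rounds take the form
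\[
\sqrt{\kappa\,(L+1)\,T/2},
\]
where $\kappa$ is the price of one switch in nats. If the switching times were announced, restarting exponential weights would give $\kappa=\ln n$. The Fixed Share algorithm pays to encode these times, and gets $\kappa=\ln n+\ln(eT/(L+1))$~\cite{CGLS}.

In the $1$-lookahead ($\onela$) model the costs are seen first, and the decision maker pays for movement as well as for service. This is the uniform metrical task system of Borodin, Linial and Saks~\cite{BLS}. Bounds on its total cost appear in \cite{BLS,IS,ABBS}. Work on tree metrics often asks for a {\em refined guarantee}, which bounds the two costs separately \cite{BBN,BCLL,CL}. In its strongest form, the service cost is at most $\opt$ and the movement cost is at most $\rho\cdot\opt$, up to additive constants.

Buchbinder et al.~\cite{BCNS} handle both models with one primal-dual scheme. Bera et al.~\cite{Bera} identify it as Online Mirror Descent ($\omd$) with the shifted entropy $\sum_i(x_i+\theta)\ln(x_i+\theta)$. The shift confines the gradient to a range of length $\ln(1+1/\theta)$, and it inflates the total mass to $1+n\theta$. If one keeps track of constants, both $\kappa$ and $\rho$ come out as the product of these quantities, and
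\[
\min_{\theta>0}\;(1+n\theta)\ln(1+1/\theta)=\ln n+\ln\ln n+O(1).
\]

The known lower bounds match the first term only. For regret one concatenates $L+1$ static games~\cite{CBL}, which can never give more than $\kappa=\ln n$. For movement, the coupon collector argument gives $\rho\ge\ln n-O(1)$. We ask how much of the overhead of the shift is necessary.

\subsection{Our Contribution}

Some overhead is necessary, but it is exponentially smaller than that of a fixed shift. For $n\ge16$ put
\[
\kappa_n=\ln n+\ln\ln\ln n .
\]
\begin{itemize}
\item {\em $0$-lookahead:} One can achieve $\kappa=\kappa_n+11$ for all $T$ and $L$ (Theorem~\ref{thm:regup}). No algorithm beats $\kappa_n-O(1)$ when $L\ge\ln n$ and $T\ge L\ln^2n$, even against fair coin flips (Theorem~\ref{thm:reglow}). In this range, not knowing the switching times costs $\ln\ln\ln n\pm O(1)$ nats per switch.
\item {\em $1$-lookahead:} With $1$-competitive service, the optimal movement ratio is $\kappa_n\pm O(1)$ (Theorem~\ref{thm:move}).
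\item {\em Separable regularizers:} With $1$-competitive service, $\omd$ with a regularizer $\sum_ir(x_i)$ has movement ratio at least $\ln n+\ln\ln n-O(1)$ (Theorem~\ref{thm:sep}).
\end{itemize}
To our knowledge these are the first lower bounds for either problem that exceed $\ln n$ by an unbounded amount, and the first horizon-independent upper bounds with overhead $o(\ln\ln n)$. We do not determine the additive constants.

Here is the intuition for the triple logarithm. Each switch can be placed at about $W=\sqrt{\ln n}$ essentially different times. The exponential weights of these options have tails of order $1/y$, so their sum is larger than its natural scale by a factor $\ln W$. This is worth $\ln\ln W$ nats. The same mechanism gives the $\ln\ln N$ terms in the front velocities computed by Brunet and Derrida~\cite{BD} and by Brunet, Derrida, Mueller and Munier~\cite{BDMM}, and we borrow the idea from them. Their models have independence built in, whereas our options share their random walks.

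The algorithm uses the standard potential method~\cite{CBL} on the work function. It makes the shift proportional to the $\ell_2$-norm of the current distribution. The shift then matters only when some experts are heavy, and a slightly smaller learning rate on those experts pays for it.

\subsection{Organization}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:zero} treats drifting regret and states the two main lemmas. Section~\ref{sec:one} applies the same lemmas to $1$-lookahead. The Appendix proves the two lemmas and the bound for separable regularizers.

\section{Preliminaries}
\label{sec:prelim}

As in \cite{Bera}, $\circ$ is the inner product. We write $\Delta$ for the probability simplex in $\mathbb R^n$, $\one$ for the all-ones vector, $\max z$ for the largest coordinate of $z$, and $\tv{v}=\frac12\|v\|_1$. Inequalities between vectors are coordinatewise. Throughout, $n\ge16$.

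In the $\zerola$ setting, $x_{t-1}\in\Delta$ is chosen before $c_t\in[0,1]^n$ is revealed. The {\bf drifting regret} is the maximum of $\sum_{t=1}^Tc_t\circ(x_{t-1}-u_{t-1})$ over sequences $u_t\in\Delta$ with $\sum_t\tv{u_t-u_{t-1}}\le L$. Its minimax value is $\Reg(n,T,L)$.

In the $\onela$ setting, $x_t\in\Delta$ is chosen after $c_t\in[0,\infty)^n$ is revealed. The {\bf service cost} is $S=\sum_tc_t\circ x_t$ and the {\bf movement cost} is $M=\sum_t\tv{x_t-x_{t-1}}$. The offline minimum of $S+M$ is $\opt$. In both settings, randomized algorithms facing an oblivious adversary are covered by passing to their marginals.

Our potential is built from two {\bf soft maxima}. Let $\varphi:\mathbb R\to[0,\infty)$ be continuous, nondecreasing, unbounded and integrable at $-\infty$. Assume that it consists of finitely many smooth pieces and has positive one-sided derivatives wherever $\varphi>0$. For $z\in\mathbb R^n$ let $\lambda$ solve $\sum_i\varphi(z_i-\lambda)=1$, and put
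\[
p_i=\varphi(z_i-\lambda),\qquad h_i=\varphi'(z_i-\lambda),\qquad
G_\varphi(z)=\lambda+\sum_i\int_{-\infty}^{z_i-\lambda}\varphi .
\]
Here $\varphi'$ is the left derivative. We call $\lambda$ the {\em normalizer} and the $h_i$ the {\em rates}. The shifted entropy corresponds to $\varphi(s)=(e^s-\theta)_+$. The following facts are standard.

\begin{lemma}\label{lem:soft}
$G_\varphi$ is convex, with locally Lipschitz gradient $p\in\Delta$. Along a Lipschitz path, at almost every time, $\dot p\circ\dot z\le\sum_ih_i\dot z_i^2$. If moreover $\dot z\le0$, then $\dot\lambda\le0$ and $\tv{\dot p}\le\sum_ih_i|\dot z_i|$.
\end{lemma}

\begin{proof}
The expression defining $G_\varphi$ is jointly convex in $(z,\lambda)$, and the normalizer is its unique minimizer in $\lambda$. This gives convexity and the gradient. The normalizer is monotone in $z$ and commutes with adding constants, so it is $1$-Lipschitz for $\|\cdot\|_\infty$.

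Almost everywhere, $\dot p_i=h_i(\dot z_i-\dot\lambda)$. This includes the times at which $z_i-\lambda$ is at a kink, since both sides vanish at almost all such times. From $\sum_i\dot p_i=0$ we get $\dot\lambda=\sum_ih_i\dot z_i/\sum_ih_i$. Hence $\dot p\circ\dot z=\sum_ih_i\dot z_i^2-\dot\lambda^2\sum_ih_i$. If $\dot z\le0$, then $\dot\lambda\le0$, and the negative part of $\dot p_i$ is at most $h_i|\dot z_i|$.
\end{proof}

\section{The $0$-lookahead setting}
\label{sec:zero}

\subsection{Warmup: A shift that moves}
\label{sec:potential}

Set
\[
\eta=\kappa_n+9,\qquad \delta=\frac1{2\ln\ln n},\qquad \epsilon_n=\frac1{3\ln n}.
\]
Then $\delta\le\frac12$ and $(1+\epsilon_n)\eta\le\kappa_n+11$. Let $G_0$ and $G_1$ be the soft maxima given by
\[
\varphi_0(s)=(e^{2s}-1/n)_+,\qquad \varphi_1(s)=\min\{e^s,\;e^{(1-\delta)s-1}\}.
\]
Let $g(s)$ equal $1$ for $s\le0$, $1+s^2/4$ for $0\le s\le2$, and $s$ for $s\ge2$. Define
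\[
m=G_0(z)+1-\eta,\qquad \tilde z_i=m+g(z_i-m),\qquad F(z)=G_1(\tilde z).
\]
The scores $z_i$ are thus raised smoothly to a floor near $m$, which plays the role of the shift. The function $G_1$ is the usual log-sum-exp, with its rates reduced by a factor $1-\delta$ on weights above $1/\ln^2n$. We prove the next lemma in Appendix~\ref{app:potential}.

\begin{lemma}[Potential Lemma]\label{lem:potential}
The function $F$ has the following properties.
\begin{enumerate}
\item[(a)] It is convex and continuously differentiable, and $\nabla F(z)\in\Delta$. If $z_i\le\max z-\eta$, then $[\nabla F(z)]_i=0$.
\item[(b)] $F(z+v)\le F(z)+\nabla F(z)\circ v+\frac12(1+\epsilon_n)\|v\|_\infty^2$ for all $z,v$.
\item[(c)] If $0=z_0\ge z_1\ge\dots\ge z_T\ge-D\one$ are vectors, then
\[
\sum_{t=1}^T\tv{\nabla F(z_t)-\nabla F(z_{t-1})}\le(1+\epsilon_n)D+1 .
\]
\end{enumerate}
\end{lemma}

Let $\clip(z)_i=\max\{z_i,\max z-\eta\}$. By (a), $F$ is monotone, $F(z+s\one)=F(z)+s$, and $F(\clip(z))=F(z)$. Consequently
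\begin{equation}\label{eq:range}
F(0)-F(z)\le\eta-\max z .
\end{equation}
With learning rate $\sigma$, the algorithm is
\begin{equation}\label{eq:alg}
z_0=0,\qquad z_t=\clip(z_{t-1}-\sigma c_t),\qquad x_t=\nabla F(z_t).
\end{equation}
This is a mirror descent step for the Fenchel conjugate $F^\star$, with $z_t$ as the subgradient at $x_t$. The coordinates of $z_t$ stay within $\eta$ of each other, which is the bounded gradient property singled out in \cite{Bera}.

\begin{theorem}\label{thm:regup}
For all $T\ge1$ and $L\ge0$,
\[
\Reg(n,T,L)\le\sqrt{(\kappa_n+11)(L+1)T/2}.
\]
\end{theorem}

\begin{proof}
Apply (b) with $v=\sigma(\frac12\one-c_t)$ to get
\[
F(z_t)\le F(z_{t-1})-\sigma\,c_t\circ x_{t-1}+(1+\epsilon_n)\sigma^2/8 .
\]
For a comparator sequence, extended by $u_T=u_{T-1}$, we have
\[
z_t\circ u_t\ge z_t\circ u_{t-1}-\eta\tv{u_t-u_{t-1}}
\ge(z_{t-1}-\sigma c_t)\circ u_{t-1}-\eta\tv{u_t-u_{t-1}} .
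\]
Hence $-\max z_T\le\sigma\sum_tc_t\circ u_{t-1}+\eta L$. Together with \eqref{eq:range}, this bounds the regret by $\eta(L+1)/\sigma+(1+\epsilon_n)\sigma T/8$. Optimizing $\sigma$ proves the theorem.
\end{proof}

\subsection{A Lower Bound for Expert Settings}

\begin{theorem}\label{thm:reglow}
There is an absolute constant $C$ such that, for $L\ge\ln n$ and $T\ge L\ln^2n$,
\[
\Reg(n,T,L)^2\ge(\kappa_n-C)(L+1)T/2 .
\]
This holds even if the comparator must be a sequence of single experts with at most $L$ switches.
\end{theorem}

We state the main estimate for general random walks, because Section~\ref{sec:one} needs a different step distribution. Let $\xi\le1$ be a random variable with $\E e^\xi=1$. Let $Q$ be its law tilted by the density $e^\xi$, and put $\mu=\E_Q\,\xi$. For $K\ge1$, call $\xi$ {\em $K$-regular} if there is a positive integer $\ell$ such that
\[
(\E e^{\xi/2})^\ell\le\tfrac13,\qquad
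\ell\mu,\ \ell\,\Var_Q\,\xi\in[1/K,K],\qquad
\ell\,|\E\xi|,\ \ell\,\Var\,\xi,\ \ell\,\E_Q|\xi|^3\le K .
\]
Informally, $\ell$ steps make one unit of time. The next lemma is proved in Appendix~\ref{app:passage}.

\begin{lemma}[Last Passage Lemma]\label{lem:passage}
For every $K$ there are $C_0$ and $n_0$ such that the following holds for $n\ge n_0$. Let $\xi_{i,t}$, for $i\le n$ and $t\ge1$, be independent copies of a $K$-regular variable. Let $\tau$ be an integer such that $\nu=\tau\mu$ lies in $[\kappa_n-C_0-1,\kappa_n-C_0]$. Then for every integer $k\ge1$,
\[
\E\max\sum_{t=1}^{k\tau}\xi_{i_t,t}\ge(k-1)\nu ,
\]
where the maximum is over sequences $i_1,\dots,i_{k\tau}$ with at most $k$ switches.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:reglow}]
By enlarging $C$ we may assume that $n$ is large. Let $\zeta$ be a uniform sign, let $0<\sigma\le1$, and put $\xi=\sigma\zeta-\ln\cosh\sigma$. Then $\E e^\xi=1$ and
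\[
\mu=\sigma\tanh\sigma-\ln\cosh\sigma,\qquad
\E e^{\xi/2}=\Big(\frac12+\frac1{2\cosh\sigma}\Big)^{1/2}\le e^{-\sigma^2/12}.
\]
The quantities $\mu$, $|\E\xi|$ and both variances are $\Theta(\sigma^2)$, and $|\xi|\le2\sigma$. So $\xi$ is $K$-regular for an absolute constant $K$, with $\ell=\lceil14/\sigma^2\rceil$.

Take $k=\lfloor L\rfloor$ and $\tau=\lfloor T/k\rfloor$, and choose $\sigma$ so that $\nu=\tau\mu=\kappa_n-C_0$. This is possible because $\nu/\tau=O(1/\ln n)$. Since $\mu=\sigma^2/2+O(\sigma^4)$, we have
\[
\tanh^2\sigma\ge(1-O(1/\ln n))\,2\nu/\tau .
\]
Use independent costs $c_{i,t}=(1-\zeta_{i,t})/2$ for $k\tau$ rounds, and zero costs afterwards. Every algorithm has expected cost $k\tau/2$. By Lemma~\ref{lem:passage},
\[
\sigma\,\E\max\sum_t\zeta_{i_t,t}\ge(k-1)\tau\mu+k\tau\ln\cosh\sigma\ge(k-1)\tau\sigma\tanh\sigma .
\]
So the expected regret is at least $\frac12(k-1)\tau\tanh\sigma$. As $(k-1)^2\tau\ge(1-O(1/\ln n))(L+1)T$, the square of this bound is at least $(\nu-O(1))(L+1)T/2$.
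\end{proof}

\section{The $1$-lookahead setting}
\label{sec:one}

\subsection{The Optimal Movement Ratio}

\begin{theorem}\label{thm:move}
There is an algorithm with
\[
S\le\opt+1,\qquad M\le(\kappa_n+11)(\opt+1)+2 .
\]
Conversely, let $0\le\epsilon\le1$ and $\rho\ge0$. Suppose that an algorithm has $S\le(1+\epsilon)\opt+d$ and $M\le\rho\cdot\opt+d$ on all inputs, for some $d$ independent of the input. Then $\rho\ge(1-\epsilon)(\kappa_n-C)$, where $C$ is an absolute constant.
\end{theorem}

In particular, the lower bound $\kappa_n-O(1)$ persists for service ratio $1+1/\ln n$.

\begin{proof}
{\bf Upper bound.} Move to $\nabla F(0)$, at cost at most $1$, and run \eqref{eq:alg} with $\sigma=\eta$. For any offline sequence $u_t$,
\[
z_t\circ u_t\ge z_{t-1}\circ u_{t-1}-\eta\tv{u_t-u_{t-1}}-\eta\,c_t\circ u_t ,
\]
so $-\max z_T\le\eta\,\opt$. By Lemma~\ref{lem:potential}(a), $x_t$ vanishes on the coordinates that were clipped in round $t$. Convexity then gives
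\[
\eta\,c_t\circ x_t=(z_{t-1}-z_t)\circ x_t\le F(z_{t-1})-F(z_t).
\]
Summing and using \eqref{eq:range} gives $S\le\opt+1$. The map $\clip$ is monotone and fixes $z_{t-1}$, so $z_t\le z_{t-1}$. Also $z_T\ge-\eta(\opt+1)\one$. The bound on $M$ follows from Lemma~\ref{lem:potential}(c).

\medskip\noindent
{\bf Lower bound.} We may assume that $n$ is large. As in lower bounds for ski rental, we use costs of memoryless duration. Let $A$ be the sum of a $\mathrm{Poisson}(1)$ number of independent exponential variables of mean $1$, and put $\xi=\frac12-A$. For $s>-1$,
\[
\ln\E e^{s\xi}=\frac s2-\frac s{1+s}.
\]
Hence $\E e^\xi=1$, $\mu=\frac14$ and $\E e^{\xi/2}=e^{-1/12}$. So $\xi$ is $K$-regular for an absolute $K$, with $\ell=14$. Take $\tau=\lfloor4(\kappa_n-C_0)\rfloor$ and $\nu=\tau/4$.

Fix a large integer $N$. A {\em job} draws a uniform expert $I$ and an independent exponential length $E$ of mean $1$. It lasts $H=\lceil NE\rceil$ rounds, and in each of them it charges $1/(\nu N)$ to expert $I$ and nothing to the others. The input has $k\tau$ epochs. Each epoch consists of an independent $\mathrm{Poisson}(n)$ number of independent jobs, presented one after another.

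Consider one job. Let $x$ be the algorithm's point just before it, and let $d_j$ be the movement in its $j$th round. The service cost $S_{\rm job}$ satisfies
\[
\nu N\,S_{\rm job}\ge Hx_I-\sum_{j\le H}d_j\,(H-j+1).
\]
Here $\E[Hx_I]=\E H/n$. Given $H\ge j$ and the history up to that round, $H-j+1$ has the law of $H$. Therefore
\[
\nu N\,\E S_{\rm job}\ge\E H\cdot(1/n-\E M_{\rm job}),
\]
where $M_{\rm job}=\sum_{j\le H}d_j$. Since $\E H\ge N$ and $S_{\rm job}\ge0$, we get $\nu\,\E S_{\rm job}+\E M_{\rm job}\ge1/n$. Summing over jobs,
\begin{equation}\label{eq:online}
\nu\,\E S+\E M\ge k\tau .
\end{equation}

Let $A_{i,t}$ be the total length of the jobs on expert $i$ in epoch $t$. These are independent copies of $A$. The offline solution may follow the best sequence of Lemma~\ref{lem:passage}, moving at most $k+1$ times including its initial move. Rounding adds at most $1/(\nu N)$ to the cost of each job. Thus
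\[
\nu\,\E\,\opt\le\frac{k\tau}2-(k-1)\nu+(k+1)\nu+\frac{nk\tau}N .
\]
The left side of \eqref{eq:online} is at most $((1+\epsilon)\nu+\rho)\,\E\,\opt+(\nu+1)d$. Divide by $k\tau$ and let $k,N\to\infty$. This gives $(1+\epsilon)\nu+\rho\ge2\nu$, that is, $\rho\ge(1-\epsilon)\nu$.
\end{proof}

\subsection{Separable Regularizers}

The floor in Section~\ref{sec:potential} couples the coordinates. The next theorem, proved in Appendix~\ref{app:sep}, shows that reshaping the entropy one coordinate at a time is not enough. It covers every shift $\theta>0$ and every learning rate, since the latter can be absorbed into $r$. We write $B_R$ for the Bregman divergence of $R$.

\begin{theorem}\label{thm:sep}
Let $R(x)=\sum_ir(x_i)$ with $r\in C^2[0,1]$ and $r''>0$. Let $x_0$ be uniform, and let $x_t$ minimize $c_t\circ x+B_R(x,x_{t-1})$ over $\Delta$. If $S\le\opt+d$ and $M\le\rho\cdot\opt+d$ on all inputs, then $\rho\ge\ln n+\ln\ln n-C$, where $C$ is an absolute constant.
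\end{theorem}

\appendix
\bigskip\noindent{\large\bf Appendix}

\section{Potential Lemma}
\label{app:potential}

Let $\lambda_0$ and $\lambda_1$ be the normalizers of $G_0$ at $z$ and of $G_1$ at $\tilde z$. Put
\[
\pi=\nabla G_0(z),\qquad p=\nabla G_1(\tilde z),\qquad q_i=g'(z_i-m)\in[0,1],\qquad \beta=\sum_i(1-q_i)p_i .
\]
By the chain rule, $x=\nabla F(z)$ is given by
\begin{equation}\label{eq:grad}
x_i=q_ip_i+\beta\pi_i .
\end{equation}
Call $i$ {\em low} if $z_i\le m+2$, and {\em heavy} if $p_i>1/\ln^2n$. The two branches of $\varphi_1$ meet at the value $e^{-1/\delta}=1/\ln^2n$. So the rate of $G_1$ is $(1-\delta)p_i$ for heavy $i$, and $p_i$ otherwise. If $i$ is not low, then $q_i=1$ and $\tilde z_i=z_i$.

\subsection{The Size of the Shift}

Put
\[
\omega_i=e^{z_i-\lambda_0},\qquad a=e^{G_0(z)-\lambda_1},\qquad \gamma=ne^{3-\eta}=2e^{-6}\delta .
\]
Then $\gamma\le\delta/200\le1/400$. Since $\pi_i\le\omega_i^2\le\pi_i+1/n$, we have $1\le\sum_i\omega_i^2\le2$. The rate of $G_0$ is $2\omega_i^2$ if $\pi_i>0$, and $0$ otherwise. From $\int_{-\infty}^s\varphi_0\le\varphi_0(s)/2$ we get
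\begin{equation}\label{eq:G0}
\max z-\tfrac12\ln2\le\lambda_0\le G_0(z)\le\lambda_0+\tfrac12 .
\end{equation}
If $\pi_i>0$, then $z_i>\lambda_0-\frac12\ln n\ge m+\eta-\frac32-\frac12\ln n>m+2$. So $\pi$ vanishes on low coordinates. A low coordinate has $p_i\le e^{m+2-\lambda_1}$, which gives
\begin{equation}\label{eq:low}
p_i\le\gamma a/n\ \text{ for low }i,\qquad\text{and}\qquad\beta\le\gamma a .
\end{equation}

Next we bound $a$ in terms of the heavy coordinates. If $\varphi_1(s)\le1$, then $s\le1/(1-\delta)$, and so $e^s\le e^2\varphi_1(s)$. Using $z_i\le\tilde z_i$ and \eqref{eq:G0},
\[
a\omega_i\le e^{1/2}e^{\tilde z_i-\lambda_1}\le13p_i .
\]
Now $\omega_i\le\sqrt2$ for all $i$, and $p_i\le\sqrt{p_i}/\ln n$ when $i$ is not heavy. Hence
\begin{equation}\label{eq:key}
a\omega_i^2\le19p_i\ \text{ for all }i,\qquad
a\omega_i^2\le\frac{7(p_i+\omega_i^2)}{\ln n}\ \text{ for $i$ not heavy.}
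\end{equation}
Write $P=\sum_{i\text{ heavy}}p_i$. Summing \eqref{eq:key} gives
\begin{equation}\label{eq:a}
a\le19\qquad\text{and}\qquad a\le19P+21/\ln n .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:potential}}

{\bf Part (a).} The map $(s,m)\mapsto m+g(s-m)$ is convex and nondecreasing in $m$, so each $\tilde z_i$ is a convex function of $z$. Since $G_1$ is convex and monotone, $F$ is convex. By \eqref{eq:grad}, its gradient is locally Lipschitz and lies in $\Delta$. By \eqref{eq:G0}, $m\ge\max z-\eta$. So $z_i\le\max z-\eta$ forces $q_i=\pi_i=0$, and then $x_i=0$.

\medskip\noindent
{\bf Part (b).} Move $z$ with constant velocity $v$, where $\|v\|_\infty\le1$. The velocity of $\tilde z$ is $\tilde v$, where $\tilde v_i=q_iv_i+(1-q_i)\,\pi\circ v\in[-1,1]$. We have $\dot F=p\circ\tilde v$, and almost everywhere
\[
\ddot F=\dot p\circ\tilde v+\sum_ip_i\dot q_i(v_i-\pi\circ v)+\beta\,\dot\pi\circ v .
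\]
Lemma~\ref{lem:soft} gives $\dot p\circ\tilde v\le1-\delta P$ and $\dot\pi\circ v\le4$. Also $|\dot q_i|\le\frac12|v_i-\pi\circ v|\le1$, and $\dot q_i=0$ unless $i$ is low. By \eqref{eq:low} and \eqref{eq:a},
\[
\ddot F\le1-\delta P+6\gamma a\le1+(114\gamma-\delta)P+\frac{126\gamma}{\ln n}\le1+\epsilon_n .
\]
Integrating twice proves (b).

\medskip\noindent
{\bf Part (c).} Join the given points by segments. It suffices to bound $\int\tv{\dot x}$ along this path. All of $z_i$, $m$, $\tilde z_i$, $\lambda_1$ and $F$ are nonincreasing. Each falls by at most $D$, because each is monotone in $z$ and commutes with adding constants. Put
\[
U=\sum_{i\text{ heavy}}p_i|\dot{\tilde z}_i|,\qquad V=\sum_{i:\,\pi_i>0}\omega_i^2|\dot z_i| .
\]
Then $|\dot m|\le V$. Lemma~\ref{lem:soft} gives $\tv{\dot p}\le|\dot F|-\delta U$ and $\tv{\dot\pi}\le2V$.

Coordinates with $\pi_i>0$ are not low, so they have $\dot z_i=\dot{\tilde z}_i$. Thus \eqref{eq:key} and $\omega_i^2\le\pi_i+1/n$ give
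\begin{equation}\label{eq:aV}
\int aV\le19\int U+\frac7{\ln n}\int\Big(|\dot F|+|\dot m|+\frac1n\sum_i|\dot z_i|\Big)
\le19\int U+\frac{21D}{\ln n}.
\end{equation}
Differentiating \eqref{eq:grad}, with $\dot\beta=\sum_i(1-q_i)\dot p_i-\sum_ip_i\dot q_i$, we get
\begin{equation}\label{eq:xdot}
\tv{\dot x}\le\tv{\dot p}+\beta\tv{\dot\pi}+\sum_ip_i|\dot q_i|
\le|\dot F|-\delta U+2\gamma aV+\sum_ip_i|\dot q_i| .
\end{equation}

It remains to bound the last sum. Since $\dot z_i\le0$, we have $\dot q_i\le|\dot m|/2$, and so $|\dot q_i|\le|\dot m|-\dot q_i$. Only low coordinates contribute. With $\bar q=\frac1n\sum_iq_i\in[0,1]$, \eqref{eq:low} gives
\[
\sum_ip_i|\dot q_i|\le\gamma a\,(V-\dot{\bar q}).
\]
We have $\dot a=a(\dot m-\dot\lambda_1)\ge-aV$ and $0<a\le19$. Integration by parts gives
\[
-\int a\,\dot{\bar q}\le19+\int(\dot a)_+\le38+\int(\dot a)_-\le38+\int aV .
\]
Combining these bounds with \eqref{eq:xdot} and then \eqref{eq:aV},
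\begin{align*}
\int\tv{\dot x}&\le D-\delta\int U+4\gamma\int aV+38\gamma\\
&\le D+(76\gamma-\delta)\int U+\frac{84\gamma D}{\ln n}+38\gamma\;\le\;(1+\epsilon_n)D+1 .
\end{align*}
This proves (c). \qed

\section{Last Passage Lemma}
\label{app:passage}

In this section, implied constants depend only on $K$, and $n$ is large in terms of $K$ and $C_0$. Put $W=\lfloor\sqrt\nu\rfloor$. Regularity gives $\tau=\Theta(\nu\ell)$, so $W\ell\le\tau/2$.

\subsection{One Walk}

We use the Berry--Esseen theorem~\cite{Feller}. For a sum of $t$ independent copies of a variable with variance $s^2$ and third absolute central moment $m_3$, it states that the standardized distribution function is within $3m_3/(s^3\sqrt t)$ of the normal distribution function $\Phi$.

\begin{claim}\label{cl:hit}
Let $X$ be a random walk from $0$ with steps distributed as $\xi$. Let $|h-\nu|\le3K\sqrt\nu$, and let $T_h$ be the first time that $X\ge h$. If $J\subseteq(\tau-W\ell,\tau]$ is an interval of $b\ell$ integers with $b\ge\nu^{1/8}$, then
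\[
\Pr[T_h\in J]=\Omega\big(b\,e^{-h}/\sqrt\nu\big).
\]
\end{claim}

\begin{proof}
Write $Q$ also for the law of the walk with tilted steps. Since $X(T_h)\le h+1$, a change of measure gives $\Pr[T_h\in J]\ge e^{-h-1}Q[T_h\in J]$. Since $\E_Qe^{-\xi}=1$, Markov's inequality applied to the steps after $T_h$ gives
\[
Q[X(t)\ge h]\le Q[T_h\le t]\le Q[X(t)\ge h-\ln\nu]+1/\nu .
\]
For $t\in[\tau-W\ell,\tau]$ we have $t\,\Var_Q\,\xi=\Theta(\nu)$, and the Berry--Esseen error is $O(1/\sqrt\nu)$. Hence
\[
Q[T_h\le t]=\Phi(\psi(t))+O\Big(\frac{\ln\nu}{\sqrt\nu}\Big),\qquad
\psi(t)=\frac{t\mu-h}{\sqrt{t\,\Var_Q\,\xi}} .
\]
On this range $|\psi|=O(1)$ and $\psi'\ge\mu/(2\sqrt{t\,\Var_Q\,\xi})=\Omega(1/(\ell\sqrt\nu))$. So $\Phi(\psi)$ increases by $\Omega(b/\sqrt\nu)$ across $J$, which dominates the error term.
\end{proof}

\subsection{One Stage}

Let $X_i(t)=\sum_{t'\le t}\xi_{i,t'}$ and $n'=\lfloor n/2\rfloor$. Let $N_j$ be the set of the first $n'$ experts for odd $j$, and of the last $n'$ experts for even $j$. The permitted times for the $j$th switch are
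\[
\Gamma_j=\{j\tau,\;j\tau-\ell,\;\dots,\;j\tau-(W-1)\ell\}.
\]
Put $\Gamma_0=\{0\}$ and $v_0=0$. Stage $j\ge1$ defines, for $t\in\Gamma_j$,
\[
v_t=\max_{s\in\Gamma_{j-1},\;i\in N_j}\big(v_s+X_i(t)-X_i(s)\big)-\nu .
\]
Thus $v_t+j\nu$ is the total collected up to time $t$ by some sequence with $j-1$ switches. Let $Z_j=\sum_{t\in\Gamma_j}e^{v_t}$.

The new variables used by stage $j$ have $i\in N_j$ and times in $((j-2)\tau,j\tau]$. These sets of variables are disjoint for different stages.

\begin{claim}\label{cl:stage}
If $C_0$ is large enough, then conditionally on the earlier stages, $Z_j\ge eZ_{j-1}$ with probability at least $1-\nu^{-3}$.
\end{claim}

\begin{proof}
Subtract a constant from all values so that $Z_{j-1}=1$. In particular $v_s\le0$ on $\Gamma_{j-1}$. Let $t_0=(j-1)\tau$.

\medskip\noindent
{\bf The starting times contribute almost additively.} Fix an expert in $N_j$ and drop its index. Put $Y_s=v_s+X(t_0)-X(s)$ for $s\in\Gamma_{j-1}$, and $Y=\max_sY_s$. Then
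\[
e^Y\ge\sum_se^{Y_s}-\sum_{s<s'}e^{(Y_s+Y_{s'})/2},
\]
since each term other than the largest is at most its geometric mean with the largest. The first sum has expectation $1$. For $s<s'$,
\[
\E e^{(Y_s+Y_{s'})/2}=e^{(v_s+v_{s'})/2}(\E e^{\xi/2})^{s'-s}
\le\tfrac12(e^{v_s}+e^{v_{s'}})\,3^{-(s'-s)/\ell}.
\]
These terms sum to at most $\sum_{d\ge1}3^{-d}=\frac12$. So $\E e^Y\ge\frac12$.

Large values of $Y$ contribute little. By a change of measure and Chebyshev's inequality,
\[
\E[e^Y;\,Y>2K\sqrt\nu]\le\sum_se^{v_s}\,Q[X(t_0)-X(s)>2K\sqrt\nu]=O(1/\sqrt\nu),
\]
because each of these increments has mean and variance at most $K\sqrt\nu$ under $Q$. Values $Y<-2K\sqrt\nu$ contribute at most $e^{-2K\sqrt\nu}$. Therefore
\begin{equation}\label{eq:start}
\E[e^Y;\,|Y|\le2K\sqrt\nu]\ge\tfrac13 .
\end{equation}

\medskip\noindent
{\bf Many ending times reach each level.} Let $b$ be a power of two in $[\nu^{1/8},\nu^{1/4}]$. Going backwards from $j\tau$, form $B=\lfloor W/b\rfloor\ge\sqrt\nu/(2b)$ consecutive blocks of $b\ell$ times each. Fix a level $y$ with $|y|\le\ln\nu$.

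Say that the expert {\em marks} a block if two things happen:
\begin{itemize}
\item the first time $t>t_0$ with $Y+X(t)-X(t_0)\ge\nu+y$ lies in the block;
\item from that time to the first point of $\Gamma_j$ at or after it, the walk has net change at least $-3K$.
\end{itemize}
A marked block contains a point of $\Gamma_j$ with value at least $y-3K$. Each expert marks at most one block.

The second event involves fewer than $\ell$ steps. By Chebyshev's inequality it has probability at least $\frac12$ given the walk up to the passage time. The variable $Y$ is independent of the steps after $t_0$. Apply Claim~\ref{cl:hit} with $h=\nu+y-Y$, and then \eqref{eq:start}. This shows that the expert marks a given block with probability at least $c\,b\,e^{-\nu-y}/\sqrt\nu$, where $c>0$ depends only on $K$.

Now choose $y=y_b$ by
\[
e^{y_b}=\frac{c\,b\,n'e^{-\nu}}{4\sqrt\nu}.
\]
Since $|\ln(n'e^{-\nu})|=o(\ln\nu)$, we have $|y_b|\le\ln\nu$. The marking probability is then at least $4/n'$. The experts are independent, so the probability that $B/2$ or more blocks are unmarked is at most
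\[
2^B(1-2B/n')^{n'}\le e^{-B}\le e^{-\nu^{1/4}/2}.
\]
Take a union bound over $b$. With probability at least $1-\nu^{-3}$, for every $b$ there are at least $\sqrt\nu/(4b)$ points $t\in\Gamma_j$ with $v_t\ge y_b-3K$.

\medskip\noindent
{\bf Summing over the levels.} The thresholds $e^{y_b-3K}$ double with $b$. Hence $e^{v_t}$ is at least half the sum of the thresholds that it reaches. There are $\Omega(\ln\nu)$ values of $b$, so on the event above
\[
Z_j\ge\frac12\sum_b\frac{\sqrt\nu}{4b}\,e^{y_b-3K}=\Omega\big(n'e^{-\nu}\ln\nu\big)=\Omega(e^{C_0}).
\]
The last step uses $e^{-\nu}\ge e^{C_0}/(n\ln\ln n)$ and $\ln\nu\sim\ln\ln n$. For large $C_0$ this gives $Z_j\ge e$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:passage}}

Let $s$ maximize $v_s$ on $\Gamma_{j-1}$, and fix $i\in N_j$. In every outcome,
\[
\ln(Z_j/Z_{j-1})\ge X_i(j\tau)-X_i(s)-\nu-\ln W .
\]
Given the earlier stages, the right side has second moment $O(\nu^2)$. Use this bound, with the Cauchy--Schwarz inequality, on the failure event of Claim~\ref{cl:stage}. This gives
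\[
\E\ln(Z_j/Z_{j-1})\ge1-\nu^{-3}-O(\nu\cdot\nu^{-3/2})\ge0 .
\]
Since $Z_0=1$, we get $\E\ln Z_k\ge0$, and so $\E\max_{t\in\Gamma_k}v_t\ge-\ln W$.

Follow a sequence attaining this maximum up to its final time $t$. Then make a $k$th switch, to a fixed expert of $N_{k+1}$, and stay there until time $k\tau$. These last steps number fewer than $W\ell$, and stages $1,\dots,k$ did not use them. Their expected sum is therefore at least $-KW$. The expected total is at least $k\nu-\ln W-KW\ge(k-1)\nu$. \qed

\section{Separable Regularizers}
\label{app:sep}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
We may assume that $n$ is large. If $x,x'\in\Delta$ and $\nabla R(x')-\nabla R(x)+c$ is a multiple of $\one$, then the cost $c$ takes the algorithm from $x$ to $x'$. We use this to build two periodic inputs. Repeating them removes the additive constant $d$.

\medskip\noindent
{\bf Service Cost.} Let $\alpha=r'(1)-r'(0)$. From the uniform point, charge $\alpha/N$ to every expert except $i$, for $N$ rounds. The algorithm reaches the $i$th vertex. Then charge $\alpha/N$ to expert $i$ alone for $N$ rounds. The algorithm returns through the same points, and its service cost over the cycle is at least $\alpha(1-1/N)$.

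Alternate between $i=1$ and $i=2$. The offline solution can avoid all service cost by moving once per cycle. Hence $\int_0^1r''=\alpha\le1$.

\medskip\noindent
{\bf Movement Cost.} Any interior point $x$ can be reached with one nonnegative cost vector. From there, charge a small $\epsilon$ to each expert in turn. The algorithm returns to $x$, and $\opt$ pays at most $\epsilon$ per cycle. With $h_i=1/r''(x_i)$, the $i$th step lowers $x_i$ by $\epsilon h_i(1-h_i/\sum_jh_j)+o(\epsilon)$. Hence
\[
\sum_ih_i\Big(1-\frac{h_i}{\sum_jh_j}\Big)\le\rho ,
\]
and by continuity this holds on all of $\Delta$. A group of $k$ coordinates equal to $s$ contributes at least $(k-1)/r''(s)$ to the left side. So the function $f=1/(\rho r'')$ satisfies $\int_0^1ds/f(s)\le\rho$ and
\begin{equation}\label{eq:groups}
(k_1-1)f(s_1)+(k_2-1)f(s_2)\le1
\end{equation}
for all integers $k_1,k_2\ge1$ and all $s_1,s_2\ge0$ with $k_1+k_2<n$ and $k_1s_1+k_2s_2\le1$.

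\medskip\noindent
{\bf Combining the two.} For $2/n\le s\le\frac14$, take $s_1=s$, $k_1=\lfloor1/s\rfloor$, $s_2=0$ and $k_2=1$. This gives $1/f(s)\ge1/s-2$. Let $1-\chi$ be the maximum of $f(s)(1/s-2)$ on $I=[n^{-1/2},n^{-1/4}]$, attained at $s'$. Then $0\le\chi<1$, and $1/f(s)\ge(1+\chi)(1/s-2)$ on $I$.

For $0\le s\le1/(2n)$, apply \eqref{eq:groups} with $s_1=s$, $k_1=n-1-\lceil\sqrt n\,\rceil$, $s_2=s'$ and $k_2=\lfloor(1-ns)/s'\rfloor$. Since
\[
(k_2-1)f(s')\ge(1-\chi)\Big(1-\frac{ns}{1-2s'}\Big),
\]
we get $f(s)\le(1+O(n^{-1/4}))(s+\chi/n)$. In particular $\chi>0$. Integrating $1/f$ over $[0,1/(2n)]$ and $[2/n,\frac14]$ gives
\[
\rho\ge(1-O(n^{-1/4}))\ln\frac1\chi+\ln n+\frac\chi4\ln n-O(1).
\]
The right side is smallest at $\chi=\Theta(1/\ln n)$, where it is at least $\ln n+\ln\ln n-O(1)$.
\end{proof}

\end{document}
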